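# On-line Routing of Short Messages in Energy-constrained Networks with a Competitive Ratio Independent of the Transmission Energies

Claude

*Autonomous unpublished manuscript*

**Abstract**— We give a deterministic on-line algorithm, with admission control, for maximizing the data carried by a known network of $n$ battery-powered nodes. For sufficiently short messages, Kar, Kodialam, Lakshman and Tassiulas proved a competitive ratio of $1+2\log_2(2n\rho+2)$, where $\rho$ is the ratio of the largest to the smallest link energy. We show that the dependence on $\rho$ can be replaced by a dependence on the number $K$ of possible destinations, which are assumed to be known. Under their bound on message lengths, we obtain the ratio $O(\log n+\min\{K,\log\rho\})$, and the ratio $(1+o(1))\log_2 n$ for every $\rho$ when $K=o(\log n)$. The first bound remains valid if we only assume that no transmission can use more than a fraction $1/\log_2(2n)$ of a battery. It is optimal up to a constant factor for all $n$, $K$ and $\rho$, even among randomized algorithms. In particular, when every node may be a destination, the best ratio for such messages is $\Theta(\min\{n,\log n\rho\})$.

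## I. INTRODUCTION

A sensor node spends part of a finite battery on every message that it forwards, and the amount depends on the next hop. The amounts can differ widely. If any two of $n$ nodes in the plane can communicate, at a cost proportional to the square or a higher power of their distance, then the ratio $\rho$ of the largest to the smallest link energy is $\Omega(n)$. It has no upper bound in terms of $n$. By contrast, sensor traffic usually has few destinations, namely the base stations.

We study the problem of maximizing the total length of the messages delivered, with no knowledge of future messages. Kar, Kodialam, Lakshman and Tassiulas [1] showed that their algorithm CMAX has competitive ratio $1+2\log(2n\rho+2)$, provided that no transmission can use more than a fraction $1/\log(2n\rho+2)$ of a battery. (Throughout, $\log$ has base 2.) This is logarithmic in the network size only if $\rho$ is polynomially bounded. For general on-line packing problems, a term of the form $\log\rho$ is unavoidable [2].

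We show that the routing problem escapes this barrier. Suppose that all destinations belong to a known set of $K$ nodes. The model of [1] is the case $K=n$. Our results are as follows.

- Under the message length assumption of [1], we obtain the ratio $O(\log n+\min\{K,\log\rho\})$. If $K=o(\log n)$, we obtain $(1+o(1))\log n$, whatever the link energies and batteries are.
- The first of these bounds also holds under a weaker assumption that does not involve $\rho$: no transmission can use more than a fraction $1/\log(2n)$ of a battery.
- In the worst case over networks with given $n$, $K$ and $\rho$, no randomized algorithm improves on $\log n+\min\{K,\log\rho\}$ by more than a constant factor, however short the messages are.

The order of the ratio in [1] is therefore improved whenever $\log\rho$ is much larger than $K+\log n$. The lower bound shows that it cannot be improved otherwise.

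Like CMAX, our algorithm routes each message on a shortest path under weights that grow with energy use. The new ingredient is a *rebate*. Each time the accepted volume doubles, some weights are reduced, by enough to cancel the growth of the total weight. Each rebate is tied to progress in proving that the node can no longer usefully reach some destination. For this reason the logarithm of the total rebate factor of a node is $O(K)$, however many doublings occur.

Section II reviews earlier work, and Section III defines the problem. Section IV presents the algorithm and its guarantees, and Section V its implementation. Section VI gives the lower bounds, and Section VII concludes. The proofs are in the appendices.

## II. RELATED WORK

Early work on energy-aware routing aimed at maximizing network lifetime, either for known traffic rates [3] or on-line [4]. The capacity objective and the bound that we improve are from [1]. The analysis there adapts the exponential weights of Awerbuch, Azar and Plotkin [5], who proved logarithmic upper and lower bounds for throughput in wired networks. Lin, Shroff and Srikant [6] treated renewable energy sources and obtained a ratio whose dependence on the number of nodes is asymptotically optimal.

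The best general result we know that covers our problem is that of Buchbinder and Naor [2] for on-line fractional packing. Their ratio is logarithmic both in the number of constraints and in the spread of the coefficients within a constraint, and they show that both terms are necessary in general. For our problem this again gives $O(\log n\rho)$. Tröbst and Udwani [7] found the sharp ratio $(1+o(1))\ln k$ for fractional matching in hypergraphs of rank $k$, where all nonzero coefficients are equal. We know of no earlier bound of the form $O(\log n+K)$, or even $O(n)$, for arbitrary link energies.

Several of our tools are standard. Multiplicative weight updates, and the use of prices to certify rejections, come from [5], [2]. Doubling is used in on-line routing in [8]. Keeping the total weight from growing, while charging a node only when it is relevant, is in the spirit of specialist experts [9]. The branch of our algorithm that handles small $\rho$ is a retuned CMAX, and we claim no novelty for it. Our lower bounds adapt the one-way trading argument [10] and the recursive diamond construction [11]. Our main contribution is the rebate rule and its analysis.

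## III. THE ON-LINE ROUTING PROBLEM

### A. System Model

The network is a directed graph $G=(N,A)$ with $n\ge2$ nodes, known to the algorithm. Node $i$ starts with energy $E_i>0$. Sending a message of length $l$ on link $(i,j)$ costs node $i$ the energy $l\,e_{ij}$, where $e_{ij}>0$. We write $e_{\max}$ and $e_{\min}$ for the extreme link energies, and set
$$\rho=\frac{e_{\max}}{e_{\min}},\qquad a_{ij}=\frac{e_{ij}}{E_i},\qquad a=\max_{(i,j)\in A}a_{ij}.$$

Message $k$ has a source $s_k$, a destination $t_k\ne s_k$ and a length $l_k$. All destinations lie in a known set $D\subseteq N$ of size $K$. On arrival, a message must be rejected or sent whole along one path. We ignore messages that have no path in $G$, since no algorithm can deliver them. All paths are simple.

We say that the messages are *$B$-short* if $l_k\,a\le1/B$ for all $k$. The assumption made in [1] is
$$l_k\le\frac{\min_iE_i}{e_{\max}\log\lambda},\qquad\lambda=2(n\rho+1).\tag{1}$$
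It implies that the messages are $(\log\lambda)$-short.

### B. Routing Objective

Let $L$ be the total length accepted by the on-line algorithm, and let $L_{opt}$ be the off-line optimum. The algorithm is *$C$-competitive* if $L_{opt}\le C\,L$ for every finite message sequence, and hence at every point in time. For a randomized algorithm, $L$ is replaced by its expectation.

Our upper bounds allow the off-line solution to split messages and to accept them in part. Our lower bounds do not use this freedom.

## IV. A COMPETITIVE ALGORITHM WITH REBATES

### A. The Algorithm

Fix $0<\epsilon\le1$ and $B>2$, and suppose that the messages are $B$-short. The following constants depend only on $\epsilon$:
$$\delta=\frac{\epsilon}{24},\qquad\Gamma=\frac6{\delta^2},\qquad\eta=\frac1{8\Gamma},\qquad m_0=\Big\lceil\log_{3/2}\frac1{\delta\eta^2}\Big\rceil,\qquad\kappa=(m_0+2)\Big(1+\ln\frac1\eta\Big).$$
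Note that $\kappa=O(\log^2(2/\epsilon))$. Define
$$H=\ln n+\min\{\kappa K,\ \ln(2\rho/\epsilon)\},\qquad R=B\Big(\exp\frac{H}{B-2}-1\Big),\qquad c_{ij}=R\,a_{ij}.\tag{2}$$

For a nonnegative vector $y$ indexed by the nodes, let $\|y\|=\sum_iy_i$. The *$y$-length* of a path $P$ is $y(P)=\sum_{(i,j)\in P}y_ic_{ij}$.

The algorithm keeps a weight $q_i$ for each node, initially 1. Whenever it sends a message of length $l$ on a path $P$, except during the start-up below, it sets
$$q_i\leftarrow q_i(1+l\,c_{ij})\quad\text{for all }(i,j)\in P.\tag{3}$$
This increases $\|q\|$ by exactly $l\,q(P)$.

If $\ln(2\rho/\epsilon)\le\kappa K$, no rebates are needed, and we use the following variant of CMAX.

> **Plain rule.** Let $y_i=\epsilon E_i(q_i-1)/(nRe_{\max})$. Send each message on a path of least $y$-length if that length is at most 1. Otherwise reject it.

In the remaining case $H=\ln n+\kappa K$, and the algorithm works in epochs. It keeps a second nonnegative vector $Z$, initially zero, which changes only between epochs.

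Node $i$ is *live for* $t\in D$ if some path from $i$ to $t$ has $Z$-length less than 1. Let $D_i$ be the set of destinations for which $i$ is live. Let $G_t$ be the subgraph induced by the nodes that are live for $t$. For $t\in D_i$, let $d_y(i,t)$ be the least $y$-length of a path from $i$ to $t$ **in $G_t$**. This is finite, because a path of $Z$-length less than 1 to $t$ contains only live nodes. Finally, let
$$\beta_i(z)=\Big(\min\Big\{1,\ \sum_{t\in D_i}d_z(i,t)\Big\}\Big)^{1/2}.$$

> **Algorithm RMAX**
>
> **Step 0 (start-up).** Accept every message, on any path, until $L\ge1/(Ba)$.
>
> **Step 1 (open an epoch).** Let $M$ be the current value of $L$. With the current weights $q$, define $F(z)=\sum_iq_i\beta_i(z)$. Find $z\ge0$ with $\|z\|\le M$ whose value $V=F(z)$ is at least half the maximum of $F$ over all such vectors. Set $\sigma=\Gamma V/M$.
>
> **Step 2 (route).** Reject message $k$ if $s_k$ is not live for $t_k$, or if $d_q(s_k,t_k)>\sigma$ under the current weights. Otherwise send it on a path of least $q$-length in $G_{t_k}$ and apply (3). Repeat until $L\ge2M$.
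>
> **Step 3 (close the epoch).** Let $\bar q$ be the current weights, and put
> $$y=\bar q/\sigma,\qquad\phi_i=\min\Big\{1,\ \max_{t\in D_i}d_y(i,t)\Big\},\qquad w_i=2\phi_iy_i,$$
> with $\phi_i=0$ if $D_i$ is empty. Set $q_i\leftarrow\bar q_i(1-\beta_i(z)/2)$, and multiply $q_i$ by a further factor $\eta$ if $\phi_i\ge\eta$. Then set $Z\leftarrow\frac32Z+\delta(z+w)$ and return to Step 1.

The uniform vector makes all distances between distinct nodes positive. Hence $V=0$ occurs only when no node is live for a destination other than itself. In that case every later message is rejected, and Step 3 is not reached.

The vector $Z$ grows by a factor of $3/2$ per epoch, while the accepted volume at least doubles. So $\|Z\|$ stays small compared with $L$. At the same time, a node that receives a large rebate on account of $t$ soon stops being live for $t$. The square root in $\beta_i$ is what allows us to bound $\|w\|$.

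### B. Competitive Bounds

**Theorem 1:** *Let $0<\epsilon\le1$ and $B>2$, and let $R$ be given by (2). If the messages are $B$-short, the algorithm above never overdraws a battery, and*
$$L_{opt}\le\big(1+(1+\epsilon)R\big)L.$$

**Corollary 2:** *Under assumption (1), suitable choices of $\epsilon$ give the following competitive ratios:*

1. *$O(\log n+\min\{K,\log\rho\})$;*
2. *$(1+o(1))\log n$ if $K=o(\log n)$;*
3. *$(1+o(1))\log(n\rho)$ for any $K$.*

*Here $o(1)$ refers to $n\to\infty$ and is uniform in the link energies and batteries.*

Both statements are proved in Appendix I. The next result removes $\rho$ from the length assumption as well. It is proved in Appendix II.

**Theorem 3:** *If the messages are $\log(2n)$-short, there is a deterministic algorithm with competitive ratio $O(\log n+\min\{K,\log\rho\})$.*

## V. IMPLEMENTATION ISSUES

Each message requires one shortest path computation, as in CMAX. The remaining work is done once per epoch. Since $L\le n/\min a_{ij}$, there are at most $1+\log(nBa/\min a_{ij})$ epochs.

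In an epoch, the live sets and the values $\beta_i(z)$ and $\phi_i$ are obtained from $O(K)$ shortest path trees. Step 1 is the following convex program, which only has to be solved to within a factor of two. Maximize $\sum_iq_ib_i$ over nonnegative $z,b,\pi$, subject to
$$\|z\|\le M,\qquad b_i\le1,\qquad b_i^2\le\sum_{t\in D_i}\pi_{it},\qquad\pi_{tt}=0,\qquad\pi_{it}\le\pi_{jt}+z_ic_{ij}\ \text{ for }(i,j)\text{ in }G_t.$$

Our guarantees assume that the current weights are known exactly. We have not optimized the constants, and $\kappa$ is large. The results concern worst-case asymptotics, and we make no claim about performance in simulations.

## VI. LIMITS ON PERFORMANCE

A new algorithm is needed for these bounds, because the ratio of CMAX grows with $\rho$ even for one destination. Take three nodes $s,s',t$, with links $(s,t)$ and $(s',t)$ of energies $e_{\max}$ and $e_{\min}$. Let all messages go from $s$ to $t$. With the parameters of [1], CMAX accepts only while the used fraction $\alpha$ of the battery of $s$ satisfies $\lambda^\alpha-1\le3$. As the messages become shorter, its ratio on this network tends to $\frac12\log\lambda$.

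The following bounds apply to all algorithms. They are proved in Appendix III.

**Theorem 4:** *Let $n\ge2$, $1\le K\le n$, $\rho\ge1$ and $B\ge1$. There is a network with at most $n$ nodes, at most $K$ destinations, energy ratio at most $\rho$ and equal batteries, on which every randomized algorithm for $B$-short messages has competitive ratio at least*
$$\max\Big\{\tfrac1{12}\lfloor\log_4(n-1)\rfloor,\ \ \tfrac12\min\{K,\ n-1,\ 1+\lfloor\log\rho\rfloor\}\Big\}.$$

Together, Theorems 3 and 4 show that for $\log(2n)$-short messages the optimal worst-case ratio is
$$\Theta(\log n+\min\{K,\log\rho\}),$$
with or without randomization. For $K=n$ this is $\Theta(\min\{n,\log n\rho\})$.

## VII. CONCLUDING REMARKS

For short messages and a known set of destinations, we determined the competitive ratio of energy-constrained routing with admission control up to a constant factor. The spread of the link energies matters only up to the number of destinations. A network with $O(\log n)$ base stations therefore admits a logarithmic ratio for arbitrary link energies. We leave open the exact leading constants, and whether the same bounds can be achieved from local information.

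## APPENDIX I: PROOF OF THEOREM 1

We run the algorithm as if the batteries were unlimited, and show that it stays within them. The proof uses two standard facts. The first holds for any $R>0$.

**Lemma 5:** *Suppose that $Y\ge0$, and that $Y(P)\ge1$ for every path $P$ from the source to the destination of a rejected message. Then $L_{opt}\le L+R\|Y\|$.*

*Proof:* The accepted messages contribute at most $L$ to $L_{opt}$. Suppose that the optimum sends a volume $x_P$ of rejected messages along $P$. Then
$$\sum_Px_P\le\sum_Px_PY(P)=R\sum_iY_i\sum_{P,\,j:\,(i,j)\in P}x_Pa_{ij}\le R\|Y\|,$$
because each inner sum is the fraction of a battery that is used. ∎

**Lemma 6:** *If $f_1,f_2,\dots\in[0,1/B]$ and $\prod_k(1+Rf_k)\le\exp H$, then $\sum_kf_k\le1-2/B$.*

*Proof:* By concavity, $\ln(1+Rf_k)\ge Bf_k\ln(1+R/B)=f_kBH/(B-2)$. Sum over $k$. ∎

It now suffices to prove that no battery is overdrawn, and to find a vector $Y$ as in Lemma 5 with $\|Y\|\le(1+\epsilon)L$.

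**The plain rule.** Here $\exp H=2n\rho/\epsilon$. Accepting a message of length $l$ on $P$ increases $\|y\|$ by
$$l\Big(y(P)+\sum_{(i,j)\in P}\frac{\epsilon\,e_{ij}}{n\,e_{\max}}\Big)\le(1+\epsilon)l.$$
Since $y$ starts at zero and never decreases, we can take $Y$ to be its final value.

Just before node $i$ forwards a message on $(i,j)$, we have $y_ic_{ij}\le1$. Hence $q_i\le1+n\rho/\epsilon\le\exp H$. By Lemma 6, the earlier messages have used at most a fraction $1-2/B$ of its battery. The current message uses at most $1/B$, so the battery suffices.

**Algorithm RMAX.** The start-up accepts a volume less than $2/(Ba)$, so it uses less than a fraction $2/B$ of each battery. If the sequence ends during the start-up, there is nothing more to prove.

Otherwise, number the epochs $1,\dots,r^*$, and let $L_r$ be the volume accepted in epoch $r$. We attach the index $r$ to other quantities when needed. In particular, $Z^r$ is the value of $Z$ during epoch $r$. The last epoch is unfinished. If it has $V>0$, we define $\bar q,y,\phi,w$ for it as in Step 3, using the final weights.

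Within an epoch, $q$ now denotes the weights at its opening, and $u=\bar q-q\ge0$. Every message has length at most $1/(Ba)\le M_r$. Therefore
$$L_r\le2M_r,\qquad\|u\|\le\sigma L_r\le2\Gamma V,\qquad M_{r+1}\ge2M_r.\tag{4}$$

The proof has four steps. We first bound the weight on nodes that are far from a destination. This lets us bound the volume lost by rejections. We then show that the total weight does not grow, and finally that each node receives a bounded total rebate.

**Lemma 7:** *In an epoch with $V>0$,*

*(a) $d_w(i,t)\ge\min\{1,d_y(i,t)\}^2$ whenever $t\in D_i$;*

*(b) $\|w\|\le9M$ and $\sum_iq_i\phi_i\le6V$.*

*Proof:* Fix $t$. For each node $v$ of $G_t$, let $\psi_v=\min\{1,d_y(v,t)\}$, so that $\psi_v\le\phi_v$. Every link $(v,v')$ of $G_t$ satisfies $\psi_v-\psi_{v'}\le y_vc_{vv'}$. Hence
$$\psi_v^2-\psi_{v'}^2\le2\psi_v(\psi_v-\psi_{v'})\le w_vc_{vv'}.$$
Summing along a path to $t$ proves (a).

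Part (a) gives $\beta_i(w)\ge\phi_i$. Let $\theta=\max\{1,\|w\|/M\}$. Distances are homogeneous and $\theta\ge1$, so $\beta_i(w)\le\sqrt\theta\,\beta_i(w/\theta)$. The vector $w/\theta$ is feasible in Step 1, and therefore
$$\sum_iq_i\phi_i\le F(w)\le\sqrt\theta\,F(w/\theta)\le2\sqrt\theta\,V.\tag{5}$$
Using (4), (5) and $\Gamma\ge4$, we obtain
$$\|w\|=\frac2\sigma\sum_i(q_i+u_i)\phi_i\le\frac{4\sqrt\theta\,M}{\Gamma}+4M\le(\sqrt\theta+4)M.$$
Thus $\theta\le\sqrt\theta+4$, which forces $\theta\le9$. Together with (5), this proves (b). ∎

**Lemma 8:** *There is a vector $Y$ as in Lemma 5 with $\|Y\|\le(1+\epsilon)L$.*

*Proof:* For each epoch $r$, let $p^r_i=y_i$ if $\phi_i\ge\delta$, and $p_i^r=0$ otherwise. If $V=0$, let $p^r=0$. For $V>0$, Lemma 7(b) and (4) give
$$\|p^r\|\le\frac{\|u\|}\sigma+\frac1{\delta\sigma}\sum_iq_i\phi_i\le L_r+\frac{6M_r}{\delta\Gamma}=L_r+\delta M_r.\tag{6}$$

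Consider a message from $s$ to $t$ that is rejected in epoch $r$, and any path $P$ from $s$ to $t$ in $G$. If $P$ contains a node that is not live for $t$, then $Z^{r^*}(P)\ge Z^r(P)\ge1$.

Otherwise $P$ lies in $G_t$, and $s$ is live for $t$. The message was then rejected because of the threshold $\sigma$. Weights do not decrease during an epoch, so $d_y(s,t)>1$. Let $v$ be the first node of $P$ with $d_y(v,t)<\delta$. Every node $i$ before $v$ has $\phi_i\ge\delta$, and the part of $P$ up to $v$ has $y$-length at least $d_y(s,t)-d_y(v,t)>1-\delta$. Hence $p^r(P)>1-\delta$.

We may therefore take
$$Y=Z^{r^*}+\frac1{1-\delta}\sum_{r\le r^*}p^r.$$
By Lemma 7(b), $\|z^r+w^r\|\le10M_r$ for $r<r^*$. Also $M_r\le2^{r-r^*}L$. Consequently,
$$\|Z^{r^*}\|\le10\delta\sum_{r<r^*}(3/2)^{r^*-1-r}\,2^{r-r^*}L\le20\delta L.$$
By (6), $\sum_r\|p^r\|\le(1+2\delta)L$. Since $(1+2\delta)/(1-\delta)\le1+4\delta$, we get $\|Y\|\le(1+24\delta)L=(1+\epsilon)L$. ∎

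**Lemma 9:** *The total weight is at most $n$ when an epoch opens, and at most $(1+2\Gamma)n$ at all times.*

*Proof:* The total weight is initially $n$. Consider a finished epoch. The weights $q'$ after Step 3 satisfy
$$\|q'\|\le\sum_iq_i\big(1-\beta_i(z)/2\big)+\eta\|u\|+\sum_{i:\,\phi_i<\eta}u_i.\tag{7}$$
The first term equals $\|q\|-V/2$.

To bound the last term, consider a message of length $l$ sent to $t$ along $P$, at a moment when the weights were $\tilde q\le\bar q$. Let $v$ be the first node of $P$ with $\phi_v<\eta$, if there is one. Since $t\in D_v$ and $\eta<1$,
$$d_{\tilde q}(v,t)\le d_{\bar q}(v,t)<\eta\sigma.$$
The part of $P$ from $v$ onward is a path of least $\tilde q$-length in $G_t$. So this message adds at most $l\eta\sigma$ to the last term of (7).

By (4), the last two terms of (7) total at most $2\eta\sigma L_r\le4\eta\Gamma V=V/2$. Hence $\|q'\|\le\|q\|$, and the first claim follows by induction. The second follows from (4) and $V\le\|q\|\le n$. ∎

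**Lemma 10:** *Let $\Pi_i$ be the product of all factors applied to the weight of node $i$ in Step 3, up to any given time. Then*
$$\ln(1/\Pi_i)\le K\big[(m_0+1)(1+\ln(1/\eta))+1\big].$$

*Proof:* Fix $t\in D$. Since $Z$ never decreases, the finished epochs in which $i$ is live for $t$ form an initial segment $1,\dots,r_t$. Suppose that this segment is nonempty, and choose a path $P$ from $i$ to $t$ with $Z^{r_t}(P)<1$. This path lies in $G_t$ in every epoch up to $r_t$.

For $r=r_t-1-m\ge1$ with $m\ge0$, we have $Z^{r_t}\ge\delta(3/2)^m(z^r+w^r)$. If $m\ge m_0$, then in epoch $r$,
$$\max\{d_z(i,t),\,d_w(i,t)\}<\delta^{-1}(2/3)^m\le\eta^2(2/3)^{m-m_0}.$$
By Lemma 7(a), $d_y(i,t)<\eta$ in these epochs. Moreover, the sum of $\sqrt{d_z(i,t)}$ over these epochs is at most $\eta/(1-\sqrt{2/3})<1$. At most $m_0+1$ epochs of the segment remain.

Now sum over $t$. The inequality $\phi_i\ge\eta$ requires $d_y(i,t)\ge\eta$ for some $t\in D_i$. So the factor $\eta$ is applied at most $K(m_0+1)$ times. For the other factors, we use
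$$-\ln\big(1-\beta_i(z)/2\big)\le\beta_i(z)\le\sum_{t\in D_i}\min\big\{1,\sqrt{d_z(i,t)}\big\}.$$
Over all finished epochs, the right side sums to at most $K(m_0+2)$. Adding the two contributions proves the lemma. ∎

Let $f_1,f_2,\dots$ be the fractions of its battery that node $i$ has spent on messages since the start-up. Its weight is then $\Pi_i\prod_k(1+Rf_k)$. Lemmas 9 and 10, together with $1+2\Gamma\le1/\eta$, give
$$\sum_k\ln(1+Rf_k)\le\ln n+\ln(1/\eta)+\ln(1/\Pi_i)\le\ln n+\kappa K=H.$$
By Lemma 6, $\sum_kf_k\le1-2/B$. The start-up used less than $2/B$, so no battery is overdrawn. Lemmas 5 and 8 complete the proof of Theorem 1. ∎

*Proof of Corollary 2:* Take $B=\log\lambda\ge\log6$, and let $x=H/(B-2)$. Then
$$R=H\cdot\frac B{B-2}\cdot\frac{\exp(x)-1}x,\qquad H\le B\ln2+\ln(1/\epsilon).$$
For $\epsilon=1$, both $x$ and $B/(B-2)$ are bounded by absolute constants. Hence $R=O(H)$, which is part 1.

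If $n\to\infty$ and $\ln(1/\epsilon)=o(\log n)$, then $x\le\ln2+o(1)$. The function $(\exp(x)-1)/x$ is increasing, so $R\le(1+o(1))H/\ln2$. For part 2, let $\epsilon\to0$ slowly enough that $\kappa K=o(\log n)$. For part 3, take $\epsilon=1/\ln n$. ∎

## APPENDIX II: PROOF OF THEOREM 3

Let $B=\log(2n)\ge2$. The algorithm has two stages. The first accepts enough volume that the most expensive links can afterwards be ignored. The second applies Theorem 1 to the remaining links.

**First stage.** Let $\alpha_i$ be the used fraction of the battery of node $i$, and put $y_i=(2n)^{8\alpha_i}/(2na)$. Give link $(i,j)$ the length $y_ia_{ij}$. Send each message on a shortest path if its length is at most 1, and reject it otherwise. The stage ends as soon as some $\alpha_i\ge1/4$. All $\alpha_i$ are then below $1/4+1/B\le3/4$.

For $0\le f\le1/B$, convexity gives $(2n)^{8f}-1=2^{8Bf}-1\le255Bf$. Accepting a message of length $l$ therefore increases $\|y\|$ by at most $255Bl$. So the total increase $\Delta$ of $\|y\|$ during this stage satisfies $\Delta\le255BL$.

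Initially $\|y\|=1/(2a)$, and every path has length less than $1/2$. A path gains at most $a\Delta$ in length. If any message is rejected, it follows that $\Delta\ge1/(2a)$, and so $\|y\|\le2\Delta\le510BL$. By Lemma 5 with $R=1$, the messages of the first stage contribute at most $(1+510B)L$ to $L_{opt}$.

If the stage ends, some $y_i$ is at least $2n/a$. Then
$$n/a\le\Delta\le255BL.\tag{8}$$

**Second stage.** Let $H$ be given by (2) with $\epsilon=1$, and let $B'=H+2$. Delete all links with $a_{ij}>aB/(4B')$, and give node $i$ the battery $E_i/4$. In this reduced network the messages are $B'$-short, and the energy ratio is at most $\rho$. Run the algorithm of Theorem 1 on it, with parameters $1$ and $B'$. (If no link remains, reject all messages.) Its value of $R$ is at most $2B'$, so it is $(1+4B')$-competitive in the reduced network.

Consider the off-line traffic that belongs to messages of the second stage. Each node can send a volume of at most $4B'/(aB)$ on deleted links. By (8), the traffic whose path contains a deleted link has volume at most $4nB'/(aB)\le1020B'L$.

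The rest of this traffic, divided by four, is a feasible fractional solution in the reduced network. Its volume is therefore at most $4(1+4B')L$. Altogether,
$$L_{opt}=O(B+B')\,L=O(\log n+\min\{K,\log\rho\})\,L.\qquad∎$$

## APPENDIX III: PROOF OF THEOREM 4

We give one network for each term of the maximum. In both, every battery is an integer $Q\ge B$, every link energy is at most 1, and every message has length 1. The messages are thus $B$-short.

**The second term.** Let $J=\min\{K,n-1,1+\lfloor\log\rho\rfloor\}$. One source has links to $J$ destinations, and the link to destination $j$ has energy $2^{1-j}$. For $j=1,\dots,J$ in turn, a batch of $2^{j-1}Q$ messages arrives for destination $j$.

Let $x_j$ be the expected fraction of the source's battery that is spent on batch $j$. Then $\sum_jx_j\le1$. After batch $j$, the optimum is at least $2^{j-1}Q$. A $C$-competitive algorithm must therefore satisfy
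$$\sum_{i\le j}2^{i-j}x_i\ge1/C\qquad\text{for }j=1,\dots,J.$$
Summing over $j$ gives $2\ge J/C$.

**The first term.** Let $h=\lfloor\log_4(n-1)\rfloor$, which we may assume is at least 1. We define a graph $X_g$ with $2^g$ layers of $2^g$ nodes each.

The graph $X_0$ is a single node. The graph $X_g$ consists of two *upstream* and two *downstream* copies of $X_{g-1}$. The upstream copies lie side by side in the first $2^{g-1}$ layers, and the downstream copies in the rest. Every node in the last upstream layer has a link to every node in the first downstream layer. By induction, $X_g$ contains $2^g$ node-disjoint paths from its first layer to its last.

The network is $X_h$ together with one destination, to which every node of the last layer has a link. All link energies are 1.

We select one random source in each layer. In $X_0$, select the only node. In $X_g$, choose one upstream copy and one downstream copy uniformly, and select recursively in both. All choices are independent. Let $v_p$ be the source in layer $p$. For $p=1,\dots,2^h$ in turn, $Q$ messages arrive at $v_p$.

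The selected sources have node-disjoint paths to the last layer. Indeed, by induction the upstream sources reach the last upstream layer disjointly, and they can continue through the downstream copy that was not chosen. The downstream sources stay in the chosen copy. Hence $L_{opt}=2^hQ$.

Let $\nu_p$ be the number of zeros among the $h$ binary digits of $p-1$. Each zero corresponds to a level $g$ at which $v_p$ lies in the upstream half of its copy of $X_g$. Any route from $v_p$ passes through one node of that copy in each of its $2^{g-1}$ downstream layers.

Given $v_1,\dots,v_p$ and the random choices of the algorithm, the source in each such layer is uniform among the $2^g$ nodes of the copy in that layer. The route therefore meets $1/2$ of a source in expectation for each such level. Counting $v_p$ itself, it meets $1+\nu_p/2$ sources in expectation, and it uses one unit of energy at each.

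Let $A_p\le Q$ be the expected number of messages accepted from $v_p$. The sources have total energy $2^hQ$, so
$$\sum_p(1+\nu_p/2)A_p\le2^hQ.$$
The indices with $\nu_p\ge h/4$ thus contribute at most $(8/h)2^hQ$ to $\sum_pA_p$. By Chebyshev's inequality, at most a fraction $4/h$ of the indices have $\nu_p<h/4$.

The expected accepted volume is therefore at most $(12/h)L_{opt}$. Some fixed choice of the sources then gives a ratio of at least $h/12$. ∎
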